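# The Communication Complexity of Loopless Local Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Loopless Local Gradient Descent (L2GD), proposed by Hanzely and Richtárik, trains a mixture of global and local models. Its guarantee counts the communication rounds needed to enter a neighborhood of the solution. We determine how many are needed to reach the solution itself. For $L$-smooth, $\mu$-strongly convex losses with $L/\mu$ above an absolute constant, penalty $\lambda$, heterogeneity $\zeta$ and small $\varepsilon$, the answer is
$$\Theta\Big(p^\star\,\frac L\mu\log\frac1\varepsilon+(1-p^\star)\,\frac{\zeta^2}{\mu^2\varepsilon}\Big),\qquad p^\star=\frac{\lambda}{L+\lambda}.$$
This is the optimum over all stable schedules of stepsizes and probabilities, and over all weighted averages of the iterates.

The upper bound shrinks the known neighborhood by a factor of order $1-p^\star$ and permits full averaging. The lower bound comes from one problem with two devices in the plane, on which the coin tosses of the method turn into bias. Its leading constant is sharp as $L/(\lambda+\mu)\to\infty$. In particular, for $\mu\le\lambda\le L$, L2GD needs order $\lambda^2/\mu^2$ rounds, rather than $\lambda/\mu$, to get as close to the personalized solution as the best common model is. We also determine the complexity when local and averaging steps may be interleaved arbitrarily.

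## 1 Introduction

Devices in federated learning hold different data, and communication between them is expensive. Personalization responds to the first fact, and local training to the second. Hanzely and Richtárik (2020) tied the two together by showing that a method with local steps is simply SGD applied to a personalized objective.

### 1.1 Mixtures of global and local models

Device $i$ has a loss $f_i:\mathbb R^d\to\mathbb R$ and a model $x_i$. The mixture problem is
$$\min_{x=(x_1,\dots,x_n)}\ F(x):=\frac1n\sum_{i=1}^n f_i(x_i)+\frac{\lambda}{2n}\sum_{i=1}^n\|x_i-\bar x\|^2,\qquad \bar x:=\frac1n\sum_{i=1}^n x_i, \tag{1}$$
where $\lambda>0$. Let $x^\star$ be its solution. On $\mathbb R^{nd}$ we use the averaged norm $\|x\|^2:=\frac1n\sum_i\|x_i\|^2$ and its inner product. We write
$$\zeta^2:=\frac1n\sum_{i=1}^n\|\nabla f_i(x_i^\star)\|^2,\qquad p^\star:=\frac{\lambda}{L+\lambda},\qquad q:=1-p^\star,\qquad \Lambda:=\lambda+\mu .$$

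In each iteration, L2GD tosses a coin. Depending on the outcome, either all devices take a gradient step, or all models move towards their average. Suppose the initial distance to $x^\star$ is $D$. Hanzely and Richtárik (2020, Sec. 4.3) prove that $2p^\star\frac L\mu\log\frac{D^2}{\varepsilon}$ rounds suffice in expectation for
$$\mathbb E\|x^k-x^\star\|^2\le\varepsilon+\frac{\zeta^2}{\mu}\Big(\frac1L+\frac1\lambda\Big). \tag{2}$$
The factor $p^\star$ is the saving over gradient descent (GD).

### 1.2 Some issues with the known guarantee

The last term of (2) is large. The squared distance from $x^\star$ to the nearest point with $x_1=\dots=x_n$ is $\zeta^2/\lambda^2$, and the last term of (2) exceeds this by a factor of at least $\lambda/\mu$. So (2) does not show that L2GD does better than a common model. The term also fails to vanish as $\lambda\to\infty$, although L2GD then resembles GD.

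There is a reason to suspect that the analysis is loose. At $x^\star$, the coin tosses perturb only the differences between the models. In those directions $F$ has curvature at least $\lambda+\mu$, rather than $\mu$. We therefore ask:

> *How much of the neighborhood in (2) is real, and how many rounds does L2GD need once the neighborhood is paid for?*

## 2 Contributions

⋄ **A smaller neighborhood.** Up to a constant, the term $1/L$ can be deleted from (2) (Thm. 4.1). The result covers full averaging, which the original theory excludes. The general theory of SGD with decreasing stepsizes (Gower et al., 2019) gives L2GD a leading term of $\mathcal O(\zeta^2/(\mu^2\varepsilon))$ rounds. We improve this by the factor $q$ (Thm. 4.2).

⋄ **A matching lower bound.** No stable schedule and no averaging of iterates does better (Thm. 5.1 and Cor. 5.2). We also identify the leading constant when $L\gg\lambda+\mu$ (Cor. 5.3).

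The strongest earlier lower bound we know for L2GD in this setting is $\Omega(\sqrt{\min\{L,\lambda\}/\mu}\,\log\frac1\varepsilon)$. Hanzely et al. (2020) proved it for all span methods when $\lambda\ge\mu$, and attained it with accelerated ones. Our bound is specific to L2GD and is polynomial in $1/\varepsilon$.

⋄ **Noise in the personalization becomes bias in the average model.** Our lower bound holds for the *mean* of the output. Several of its ingredients have precedents:

- Woodworth et al. (2020) and Glasgow et al. (2022) use piecewise quadratic losses to bias local SGD, with gradient noise chosen by the adversary.
- Dieuleveut et al. (2020) and Mangold et al. (2024) expand the bias of constant-stepsize methods under higher-order smoothness.
- Blanc et al. (2020) show that noise drives SGD towards flat regions.
- Nguyen et al. (2019) prove lower bounds for SGD over all stepsize sequences, using quadratics.

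In L2GD the gradients are exact, and the noise at the solution lies in well-conditioned directions. Our construction transfers it, with asymptotically no loss, to the worst-conditioned direction. The new tool is a convex potential that tracks this transfer under every stable schedule.

⋄ **Arbitrary orders of steps.** Suppose local and averaging steps may be ordered in any way, even adaptively. Then the complexity is $\Theta\big(\frac L\mu\log(1+\frac{\zeta^2}{L\mu\varepsilon})\big)$ (Thm. 6.1). For comparison, Glasgow et al. (2022) and Patel et al. (2024) give lower bounds for local SGD on the non-personalized objective, with a fixed stepsize and loop length. Wang (2026) finds the exact bias of fixed deterministic local updates on quadratics, and of proximal updates.

⋄ **Where the savings come from.** Personalization does reduce communication at high accuracy for methods that modify the local step. Examples use control variates (Hanzely and Richtárik, 2020, Sec. 5) or proximal terms (Hanzely et al., 2020; Yu et al., 2024). Our results show that plain local and averaging steps cannot achieve this.

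## 3 L2GD with General Schedules

### 3.1 Technical preliminaries

**Assumption 3.1.** Every $f_i$ is $L$-smooth and $\mu$-strongly convex.

This is assumed throughout. Let $f(x):=\frac1n\sum_if_i(x_i)$. In the averaged inner product, $f$ is $L$-smooth and $\mu$-strongly convex, with gradient $g(x):=(\nabla f_i(x_i))_i$.

Let $W$ be the orthogonal projection $(Wx)_i:=x_i-\bar x$, and let $g^\star:=g(x^\star)$. The optimality condition for (1) is
$$g^\star=-\lambda Wx^\star. \tag{3}$$
Hence $Wg^\star=g^\star$ and $\|Wx^\star\|=\|g^\star\|/\lambda$.

From now on we fix $L,\mu,\lambda$ and numbers $\zeta,D>0$. Let $\mathcal P$ be the class of problems, with any $n$ and $d$, that satisfy
$$\|g^\star\|\le\zeta,\qquad x_1^0=\dots=x_n^0,\qquad \|x^0-x^\star\|\le D.$$
A common starting point is at distance at least $\|g^\star\|/\lambda$ from $x^\star$, so we assume $D\ge2\zeta/\lambda$.

### 3.2 Schedules and their communication

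A *schedule* is a deterministic sequence of stepsizes $\alpha_k>0$ and probabilities $p_k\in(0,1)$. With independent coin tosses, L2GD sets
$$x^{k+1}=\begin{cases}x^k-\gamma_k\,g(x^k)&\text{with probability }1-p_k\quad\text{(local step)},\\[2pt] x^k-\beta_k\,Wx^k&\text{with probability }p_k\quad\text{(averaging step)},\end{cases} \tag{4}$$
where $\gamma_k:=\alpha_k/(1-p_k)$ and $\beta_k:=\alpha_k\lambda/p_k$. The stepsize of the original paper is $n\alpha_k$ in our notation. Full averaging is $\beta_k=1$.

We call a schedule *stable* if $\gamma_k\le2/L$ and $\beta_k\le2$ for all $k$. These are the conditions under which both maps in (4) are nonexpansive for all admissible losses. The original analysis requires $\gamma_k\le1/(2L)$ and $\beta_k\le1/2$. Define
$$\pi_k:=p_k(1-p_k),\qquad t_k:=\frac{\alpha_k}{\pi_k}=\gamma_k+\frac{\beta_k}{\lambda},\qquad R_k:=\sum_{j<k}\pi_j .$$
A communication round starts whenever a local step is followed by an averaging step.

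**Lemma 3.2.** The expected number of rounds in $k$ iterations is at least $R_k-1$. If $p_j$ is constant, it is at most $R_k$.

We therefore use $R_k$ as the cost. An *output* is any convex combination $\hat x$ of $x^0,\dots,x^k$ with deterministic weights. Let $R^\star(\varepsilon)$ be the infimum of $R_k$ over all stable schedules, horizons $k$ and outputs such that $\mathbb E\|\hat x-x^\star\|^2\le\varepsilon$ on every problem in $\mathcal P$.

## 4 Improved Convergence Theory

We begin with constant parameters. All proofs are in the Appendix.

**Theorem 4.1.** For a constant schedule with $\gamma\le1/L$ and $\beta\le1$, every problem in $\mathcal P$ satisfies
$$\mathbb E\|x^k-x^\star\|^2\le17\Big(1-\frac{\alpha\mu}{2}\Big)^kD^2+306\,q\,\frac{t\zeta^2}{\mu}.$$

In this notation the original neighborhood is $2t\zeta^2/\mu$, so the gain is the factor $q$. For example, $p=p^\star$ and $\alpha=1/(L+\lambda)$ give $\gamma=1/L$ and full averaging. The neighborhood is then $\mathcal O(\zeta^2/(\lambda\mu))$, which vanishes as $\lambda\to\infty$.

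Next, we let the stepsize decrease.

**Theorem 4.2.** Let $\varepsilon\le D^2/16$. There is a stable schedule with $p_k\equiv p^\star$ whose last iterate satisfies $\mathbb E\|x^k-x^\star\|^2\le\varepsilon$ on all of $\mathcal P$, at cost
$$R_k=\mathcal O\Big(p^\star\frac L\mu\log\frac{D^2}{\varepsilon}+q\,\frac{\zeta^2}{\mu^2\varepsilon}\Big).$$

## 5 Lower Bounds

### 5.1 The dynamics of L2GD in a wedge

Take $n=d=2$, $U:=\zeta/\lambda$, and parameters $0<c\le1$ and $0<M\le L/3$. Define
$$f_1(U+u,v):=-\zeta u+\frac\mu2(u^2+v^2)+\frac M2\Big[(u-cv)_+^2+(-u-cv)_+^2\Big], \tag{5}$$
and let $f_2(z_1,z_2):=f_1(-z_1,z_2)$. These functions are $\mu$-strongly convex and $(\mu+2M)$-smooth, so Assumption 3.1 holds if $L\ge3\mu$. By (3), the solution is $x_1^\star=(U,0)$, $x_2^\star=(-U,0)$, and $\|g^\star\|=\zeta$.

Start both devices at $(0,v_0)$ with $v_0>0$. By symmetry, the iterates have the form
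$$x_1^k=(U+u_k,\ v_k),\qquad x_2^k=(-U-u_k,\ v_k).$$
Thus $u_k$ is the error in the personalization, $v_k$ is the error in the average model, and $\|x^k-x^\star\|^2=u_k^2+v_k^2$.

For $v\ge0$ at most one hinge is active. With $h:=(|u|-cv)_+$, the two steps read
$$\begin{aligned}\text{local:}\quad&u^+=u+\gamma(\zeta-\mu u-Mh\operatorname{sgn}u),&&v^+=v+\gamma(Mch-\mu v),\\ \text{averaging:}\quad&u^+=u-\beta(U+u),&&v^+=v.\end{aligned} \tag{6}$$
Since $\gamma\mu\le1$, the condition $v\ge0$ persists. Taking the expectation over one coin toss gives
$$\mathbb Eu^+=u-\alpha(\Lambda u+Mh\operatorname{sgn}u),\qquad \mathbb Ev^+=v+\alpha(Mch-\mu v). \tag{7}$$

The intuition is as follows. The hinges vanish on the thin wedge $|u|\le cv$, whose apex is the solution. The coin tosses shake $u$ against the walls of the wedge. A wall pushes back along its normal, which nearly preserves the distance to the apex and increases $v$. The variance injected into $u$ therefore accumulates in $v$, where the penalty has no effect.

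### 5.2 Communication complexity

**Theorem 5.1.** There is an absolute constant $C$ such that the following holds whenever $L\ge750\mu$. One problem in $\mathcal P$ of the form (5) satisfies, for every stable schedule, every $k$ and every output,
$$\|\mathbb E\hat x-x^\star\|^2\ \ge\ \max\left\{\frac{D^2}{4}\exp\Big(-\frac{8\mu R_k}{p^\star L}\Big),\ \left[\frac8{D^2}+\frac{C\mu^2}{q\zeta^2}\Big(R_k+\frac\Lambda\mu\Big)\right]^{-1}\right\}. \tag{8}$$
On the same problem, every constant stable schedule satisfies
$$\liminf_{k\to\infty}\|\mathbb Ex^k-x^\star\|^2\ \ge\ \frac{q\zeta^2}{C\mu}\min\Big\{t,\frac1\Lambda\Big\}. \tag{9}$$

By (9), the neighborhood in Thm. 4.1 is tight whenever $t=\mathcal O(1/\Lambda)$. If $\mu\le\lambda\le L$, every stable schedule has $t\le8/\Lambda$. In this range, the neighborhood in (2) is therefore real up to a constant factor.

Combining the upper and lower bounds gives our main result.

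**Corollary 5.2.** Let $L\ge750\mu$ and $\varepsilon\le D^2/16$. Suppose that either $\mu\le\lambda\le L$ or $\varepsilon\le q\zeta^2/(4C\mu\Lambda)$. Then
$$R^\star(\varepsilon)=\Theta\Big(p^\star\frac L\mu\log\frac{D^2}{\varepsilon}+(1-p^\star)\frac{\zeta^2}{\mu^2\varepsilon}\Big),$$
with absolute constants.

The complexity is a mixture of the complexities of GD and of SGD with noise level $\zeta$. At fixed $\zeta$, decreasing $\lambda$ moves weight from the logarithmic term to the polynomial one.

Now take $\mu\le\lambda\le L$, $D\ge4\zeta/\lambda$ and $\varepsilon=\zeta^2/\lambda^2$, the error of the best common model. L2GD needs $\Omega(\lambda^2/\mu^2)$ rounds. Proximal GD, which takes a single local step per round, needs $\mathcal O(\frac L\mu\log\frac{D^2}\varepsilon)$. *Up to this logarithm, L2GD improves on the guarantee of proximal GD only when $\lambda\lesssim\sqrt{L\mu}$.*

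In the regime of many local steps we also obtain the leading constant.

**Corollary 5.3.** We have
$$\Big(1-40\Big(\frac{\lambda+\mu}{L}\Big)^{1/3}\Big)\frac{\zeta^2}{\mu^2}\ \le\ \liminf_{\varepsilon\to0}\varepsilon R^\star(\varepsilon)\ \le\ \limsup_{\varepsilon\to0}\varepsilon R^\star(\varepsilon)\ \le\ \frac{\zeta^2}{\mu^2}.$$

**Remark 5.4.** Quadratic losses do not show this behavior, because $\mathbb Ex^k$ then follows GD on $F$. Moreover, let $H\succeq\mu I+\lambda W$ be the Hessian of a quadratic $F$. The asymptotic variance of averaged SGD (Polyak and Juditsky, 1992) is then $\|H^{-1}g^\star\|^2/R_k\le\zeta^2/(\mu\Lambda R_k)$. This is smaller than the rate in Cor. 5.3 by the factor $\Lambda/\mu$.

## 6 Local and Averaging Steps in Any Order

A *local-averaging method* is any sequence of steps of the two forms in (4), with $0<\gamma_k\le2/L$ and arbitrary real $\beta_k$. The order and the parameters may be deterministic, random or adaptive, and may depend on the losses. A round is a maximal block of consecutive averaging steps. The class contains local GD, and L2GD with adaptive stable parameters.

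**Theorem 6.1.** Let $L\ge750\mu$ and $\varepsilon\le10^{-4}\zeta^2/\mu^2$, and put
$$T(\varepsilon):=\frac L\mu\log\Big(1+\frac{\zeta^2}{L\mu\varepsilon}\Big).$$

1. There is a problem of the form (5) with the following property. From any $v_0\ge\zeta/\mu$, every trajectory of every local-averaging method uses $\Omega(T(\varepsilon))$ rounds before it reaches $\|x^k-x^\star\|^2\le\varepsilon$.
2. Some deterministic local-averaging method reaches this accuracy on all of $\mathcal P$ in $\mathcal O(T(\varepsilon))$ rounds.

The penalty enters $T(\varepsilon)$ only through $\zeta$. For $\varepsilon\ge\zeta^2/(L\mu)$ we have $T(\varepsilon)=\Theta(\zeta^2/(\mu^2\varepsilon))$. At such accuracies L2GD is optimal in this class, apart from its logarithmic term. At higher accuracy the coin tosses turn $\log\frac1\varepsilon$ into $\frac1\varepsilon$.

## 7 Possible Extensions

We have not optimized the constants, including the threshold $750$. For $\lambda\notin[\mu,L]$, our bounds match only below the accuracy stated in Cor. 5.2. Thm. 5.1 covers neither schedules that react to past coin tosses nor extrapolation with negative weights. For the former, only the weaker bound of Thm. 6.1 applies. The exact leading constant at a finite ratio $L/\lambda$ also remains open.

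---

# Appendix

## A Missing Lemmas and Proofs

In one-step computations we drop the index $k$ and condition on the current iterate.

### A.1 Proof of Lemma 3.2

Steps $j$ and $j+1$ are of different types with probability
$$p_j+p_{j+1}-2p_jp_{j+1}=\pi_j+\pi_{j+1}+(p_j-p_{j+1})^2.$$
So the number $S$ of changes of type satisfies $\mathbb ES\ge2R_k-\frac12$. At least $(S-1)/2$ of these changes go from a local step to an averaging step. For constant $p$, the expected number of such changes is $(k-1)p(1-p)\le R_k$. ∎

### A.2 A weighted norm

Let $Q:=I-p^\star W$ and $\|e\|_Q^2:=\langle e,Qe\rangle$. This norm gives weight $1$ to the average model and weight $q$ to the differences. In particular, $\|g^\star\|_Q^2\le q\zeta^2$.

Write $e:=x-x^\star$ and $\Delta:=g(x)-g^\star$. We use two standard consequences of Assumption 3.1:
$$\langle e,\Delta\rangle\ge\tfrac1L\|\Delta\|^2,\qquad\|Le-\Delta\|\le(L-\mu)\|e\|. \tag{10}$$

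**Lemma A.1.** The quantity $G:=\langle Qe,\Delta+\lambda We\rangle$ satisfies
$$G\ge\mu\|e\|^2\qquad\text{and}\qquad G\ge\tfrac1L\|\Delta\|_Q^2+\tfrac34\lambda\|We\|_Q^2.$$

*Proof.* Since $q\lambda=p^\star L$, we have $\lambda QW=L(I-Q)$. Hence $G=L\|e\|^2-\langle Qe,Le-\Delta\rangle$. The first bound follows from (10) and $\|Qe\|\le\|e\|$.

For the second bound, write
$$G=\langle e,\Delta\rangle-p^\star\langle We,W\Delta\rangle+p^\star L\|We\|^2.$$
By (10), $\langle e,\Delta\rangle\ge\frac1L\|\Delta\|_Q^2+\frac{p^\star}L\|W\Delta\|^2$. Now use
$$\tfrac1L\|W\Delta\|^2-\langle We,W\Delta\rangle\ge-\tfrac L4\|We\|^2,\qquad p^\star L\|We\|^2=\lambda\|We\|_Q^2.\qquad∎$$

**Lemma A.2.** Let $\gamma_k\le1/L$ and $\beta_k\le1$ for all $k$. Suppose that numbers $B_k$ satisfy
$$B_0\ge D^2,\qquad B_k\ge\frac{18qt_k\zeta^2}{\mu},\qquad B_{k+1}\ge\Big(1-\frac{\alpha_k\mu}2\Big)B_k+9\alpha_kqt_k\zeta^2.$$
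Then $\mathbb E\|x^k-x^\star\|^2\le17B_k$.

*Proof.* By (3) and (4), $\mathbb Ee^+=e-\alpha(\Delta+\lambda We)$, and
$$\mathbb E\|e^+-e\|_Q^2=\alpha\gamma\|\Delta+g^\star\|_Q^2+\frac{\alpha\beta}{\lambda}\|\lambda We-g^\star\|_Q^2. \tag{11}$$
The same identity holds with $W$ or $I$ in place of $Q$.

Apply $\|a+b\|^2\le\frac98\|a\|^2+9\|b\|^2$ and the second bound of Lemma A.1. This shows that (11) is at most $\frac32\alpha G+9\alpha qt\zeta^2$. Therefore
$$\mathbb E\|e^+\|_Q^2\le\|e\|_Q^2-\tfrac\alpha2G+9\alpha qt\zeta^2\le\big(1-\tfrac{\alpha\mu}2\big)\|e\|_Q^2+9\alpha qt\zeta^2.$$
By induction, $\mathbb E\|e^k\|_Q^2\le B_k$. If $\lambda\le16L$, then $Q\succeq I/17$ and we are done.

Let $\lambda>16L$. Use (11) for $W$, together with $\|a+b\|^2\le\frac32\|a\|^2+3\|b\|^2$ and $\|\Delta\|\le L\|e\|$. This gives
$$\mathbb E\|We^+\|^2\le\big(1-\tfrac{\alpha\lambda}2\big)\|We\|^2+4\alpha L\|e\|^2+3\alpha t\zeta^2.$$
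Here $\|e\|^2\le\|e\|_Q^2+\|We\|^2$ and $4L\le\lambda/4$. Also $12t_k\zeta^2/\lambda\le B_k$, because $q/\mu\ge1/(L+\lambda)\ge16/(17\lambda)$. Thus $w_k:=\mathbb E\|We^k\|^2$ satisfies
$$w_{k+1}\le\big(1-\tfrac{\alpha_k\lambda}4\big)w_k+\tfrac{\alpha_k\lambda}2B_k,$$
where $\alpha_k\lambda\le\beta_k\le1$. If $w_k\le3B_k$, then $w_{k+1}\le3(1-\alpha_k\lambda/12)B_k\le3B_{k+1}$. Since $w_0\le B_0$, we conclude that $\mathbb E\|e^k\|^2\le4B_k$. ∎

### A.3 Proof of Theorems 4.1 and 4.2

For Theorem 4.1, apply Lemma A.2 with $B_k=(1-\alpha\mu/2)^kD^2+18qt\zeta^2/\mu$.

For Theorem 4.2, let $p_k\equiv p^\star$, $\pi=p^\star q$ and $B_0=D^2$. Define recursively
$$t_k=\min\Big\{\frac1{p^\star L},\ \frac{\mu B_k}{36q\zeta^2}\Big\},\qquad\alpha_k=\pi t_k,\qquad B_{k+1}=\Big(1-\frac{\alpha_k\mu}4\Big)B_k.$$
Then $\gamma_kL=\beta_k=p^\star Lt_k\le1$, and Lemma A.2 applies.

When the first term attains the minimum, $\log B_k$ drops by at least $\pi\mu/(4p^\star L)$. Otherwise $1/B_k$ grows by at least $\pi\mu^2/(144q\zeta^2)$. So the first $k$ with $B_k\le\varepsilon/17$ satisfies
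$$R_k=\pi k\le\frac{4p^\star L}{\mu}\log\frac{17D^2}{\varepsilon}+\frac{17\cdot144\,q\zeta^2}{\mu^2\varepsilon}+\pi.$$
The last term is at most $p^\star$ and is absorbed by the first. ∎

### A.4 A potential for the wedge

Fix $0<\delta\le1/5$ with $L\ge6\mu/\delta^3$. We set the parameters of (5), and two auxiliary ones, as
$$M:=\min\Big\{\frac L3,\frac{4\Lambda}{\delta^3}\Big\},\quad c^2:=\frac{2\mu}{\delta^2M},\quad\omega:=(1-4\delta)\frac{\delta^3M}{4\Lambda},\quad\bar\rho:=\frac{\delta^4\zeta}{50\Lambda c}.$$
Then $M\ge2\mu/\delta^3$, and direct substitution gives
$$c^2\le\delta,\qquad\omega\le1-4\delta,\qquad\frac{\delta\mu}{10}\le\omega c^2\Lambda\le\frac{\delta\mu}2,\qquad\frac{\mu\bar\rho}{\omega\zeta}\le\frac{\delta^3c}{5}. \tag{12}$$

For $\rho>0$ and $v\ge0$, write $y:=v+\delta\rho$ and define
$$\ell_s(u,v):=v+\omega\Big(su-\frac{s^2}2\,y\Big),\qquad N_\rho(u,v):=\max_{|s|\le(1+2\delta)c}\ell_s(u,v).$$
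Each $\ell_s$ is affine in $(u,v)$. We have $N_\rho\ge v$, and $N_\rho$ is nonincreasing in $\rho$. Finally, put
$$m:=\tfrac32(1+\delta)\mu\in[\mu,2\mu],\qquad A:=\frac{(1+\delta)^6}{(1-\delta)^2}\cdot\frac{\mu^2}{\omega\zeta^2}.$$

**Lemma A.3.** Let $0<\rho\le\bar\rho$. From any state with $v\ge0$, one stable step of L2GD satisfies
$$\mathbb EN_\rho(u^+,v^+)\ \ge\ (1-\alpha m)N_\rho(u,v)+\alpha m\rho-\tfrac12A\pi\rho^3.$$

*Proof.* Since $v\le N_\rho(u,v)$, it suffices to prove
$$\mathbb EN_\rho(u^+,v^+)\ge N_\rho(u,v)+\alpha m(\rho-v)-\tfrac12A\pi\rho^3. \tag{13}$$

Let $s$ attain the maximum at $(u,v)$. It equals $u/y$ clipped to the allowed interval, so it has the sign of $u$. By (7), $\mathbb E\ell_s(u^+,v^+)=N_\rho(u,v)+\alpha Z$, where
$$Z=\Big(1-\frac{\omega s^2}2\Big)(Mch-\mu v)-\omega|s|\big(\Lambda|u|+Mh\big).$$
We have $|s|\le\frac75c$. By (12), $\omega s^2/2\le\delta$ and $\omega|s|\le(1-2\delta)c$. Hence
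$$Z\ge\delta Mch-\mu v-\tfrac75\omega c\Lambda|u|. \tag{14}$$

*Case 1: $|u|>(1+\delta)cy$.* Here
$$h=|u|-cy+\delta c\rho\ge\tfrac\delta2|u|+\delta c\rho.$$
Thus $\delta Mch\ge\frac12\delta^2Mc|u|+2\mu\rho$. Since $\frac75\omega\Lambda\le\frac12\delta^2M$, inequality (14) gives $Z\ge2\mu\rho-\mu v\ge m(\rho-v)$. As $N_\rho\ge\ell_s$, this proves (13).

*Case 2: $|u|\le(1+\delta)cy$.* Now $s=u/y$. By (12), $\frac75\omega c\Lambda|u|\le\delta\mu y$. With $\rho':=(1+\delta)\rho$, inequality (14) gives
$$Z\ge-(1+\delta)\mu y=-\tfrac23my=m(\rho-v)-m\big(\rho'-\tfrac y3\big). \tag{15}$$
If $y\ge3\rho'$, this proves (13). Otherwise we recover the last term of (15) by letting $s$ depend on the coin toss.

Put
$$\tau:=\frac{m(\rho'-y/3)}{(1-\delta)\omega\zeta},\qquad s^+:=\begin{cases}s+p\tau&\text{after a local step},\\ s-(1-p)\tau&\text{after an averaging step}.\end{cases}$$
By (12), $0<\tau\le3\mu\rho/(\omega\zeta)\le\delta c$. So $|s^+|\le(1+2\delta)c$, and $N_\rho\ge\ell_{s^+}$. The increment $s^+-s$ has mean $0$ and variance $\pi\tau^2$. With $y^+:=v^++\delta\rho$,
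$$\ell_{s^+}(u^+,v^+)-\ell_s(u^+,v^+)=\omega(s^+-s)(u^+-sy^+)-\frac\omega2(s^+-s)^2y^+. \tag{16}$$

The first term of (16) has expectation $\omega\pi\tau J$. Here $J$ is the value of $u^+-sy^+$ after a local step minus its value after an averaging step. By (6),
$$J=t\zeta+\beta u-\gamma(\mu u+Mh\operatorname{sgn}u)-\gamma s(Mch-\mu v).$$
Using $h\le|u|$, $|s|v\le|u|$ and $|s|c\le1$, we get
$$|J-t\zeta|\le2t(\Lambda+M)|u|.$$
Moreover, $\Lambda+M\le5\Lambda/\delta^3$ and $|u|\le3(1+\delta)^2c\rho\le5c\bar\rho$. By the definition of $\bar\rho$, it follows that $J\ge(1-\delta)t\zeta$. Since $\pi t=\alpha$,
$$\omega\pi\tau J\ge\alpha m(\rho'-y/3).$$
This cancels the contribution of the last term of (15).

For the second term of (16), stability gives $\gamma M\le\frac23$. Hence $y^+\le y+\frac23c|u|\le(1+\delta)y$. Also $y(\rho'-y/3)^2\le\frac49\rho'^3$ for $y\in[0,3\rho']$. Therefore
$$\mathbb E\Big[\frac\omega2(s^+-s)^2y^+\Big]\le\frac{(1+\delta)\,\pi\,m^2\cdot\frac49\rho'^3}{2(1-\delta)^2\omega\zeta^2}=\frac12A\pi\rho^3.$$
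This proves (13). ∎

We next pass from the potential to the mean of $v_k$.

**Lemma A.4.** Let $\rho_0:=\min\{v_0,\bar\rho\}$. For every stable schedule and every $k$,
$$\mathbb Ev_k\ \ge\ \frac1{1+2\delta}\Big(\frac1{\rho_0^2}+\frac{A\,R_k}{1-\delta}\Big)^{-1/2}.$$

*Proof.* Define $\rho_{k+1}:=\rho_k(1-z_k/2)$, where $z_k:=A\pi_k\rho_k^2$. By (12), $z_k\le\delta$. The sequence $\rho_k$ is therefore positive and decreasing, and
$$\rho_{k+1}^{-2}\le\frac{\rho_k^{-2}}{1-z_k}\le\rho_k^{-2}+\frac{A\pi_k}{1-\delta}.$$
It remains to show that $\mathbb Ev_k\ge\rho_k/(1+2\delta)$.

We first claim that $\mathbb EN_{\rho_k}(u_k,v_k)\ge\rho_k$. This holds at $k=0$, since $N_\rho\ge v$. For the induction step, note that $\alpha_km\le4\mu/L\le1$. Monotonicity in $\rho$ and Lemma A.3 then give
$$\mathbb EN_{\rho_{k+1}}(u_{k+1},v_{k+1})\ge\mathbb EN_{\rho_k}(u_{k+1},v_{k+1})\ge\rho_k-\tfrac12A\pi_k\rho_k^3=\rho_{k+1}.$$

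Next, for every $\rho>0$ we have $N_\rho\le v+c|u|\le(1+\delta)v+ch$. Substitute this lower bound on $ch$ into (7) and use $\mu\le\delta M$. With $b_k:=(1+2\delta)\alpha_kM\le\frac{14}{15}$, we obtain
$$\mathbb Ev_{k+1}\ge(1-b_k)\,\mathbb Ev_k+b_k\,\frac{\mathbb EN_\rho(u_k,v_k)}{1+2\delta}. \tag{17}$$
Taking $\rho=\rho_k$, induction gives $\mathbb Ev_k\ge\rho_k/(1+2\delta)$. ∎

### A.5 Proof of Theorem 5.1

Take $\delta=1/5$ and $v_0=D/2$. The problem is in $\mathcal P$, since $U^2+v_0^2\le D^2$. We have
$$\omega=\tfrac15\min\Big\{1,\frac{L}{1500\Lambda}\Big\}\ge\frac q{7500}.$$
Hence $A=\mathcal O(\mu^2/(q\zeta^2))$. By (12), also $\bar\rho^{-2}=\mathcal O(\mu\Lambda/(q\zeta^2))$.

Every output satisfies $\|\mathbb E\hat x-x^\star\|\ge\min_{j\le k}\mathbb Ev_j$. Lemma A.4, with $(1+2\delta)^2\le2$ and $\rho_0^{-2}\le4/D^2+\bar\rho^{-2}$, gives the second term of (8).

For the first term, (7) gives
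$$\mathbb Ev_{j+1}\ge(1-\alpha_j\mu)\,\mathbb Ev_j\ge e^{-2\alpha_j\mu}\,\mathbb Ev_j.$$
Stability gives $\alpha_j=\pi_jt_j\le2\pi_j/(p^\star L)$. So $\mathbb Ev_j\ge\frac D2\exp(-4\mu R_k/(p^\star L))$ for all $j\le k$.

For (9), fix $\rho>0$ with $\rho^2=\min\{\bar\rho^2,mt/A\}$. Iterating Lemma A.3 gives
$$\liminf_k\mathbb EN_\rho(u_k,v_k)\ge\rho-\frac{A\rho^3}{2mt}\ge\frac\rho2.$$
Then (17) gives $\liminf_k\mathbb Ev_k\ge\rho/3$. The bounds on $A$ and $\bar\rho$ complete the proof. ∎

### A.6 Proof of Corollary 5.2

The upper bound is Theorem 4.2. Conversely, suppose that an output has error at most $\varepsilon\le D^2/16$ on all of $\mathcal P$. Jensen's inequality and (8) give
$$R_k\ge\frac{p^\star L}{16\mu}\log\frac{D^2}\varepsilon,\qquad R_k+\frac\Lambda\mu\ge\frac{q\zeta^2}{2C\mu^2\varepsilon}.$$
If $\varepsilon\le q\zeta^2/(4C\mu\Lambda)$, then $\Lambda/\mu$ is at most half of the last right-hand side. If $\mu\le\lambda\le L$, then $\Lambda/\mu\le4p^\star L/\mu=\mathcal O(R_k)$ by the first inequality. In both cases $R_k=\Omega(q\zeta^2/(\mu^2\varepsilon))$. ∎

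### A.7 Proof of Corollary 5.3

For the lower bound we may assume $40(\Lambda/L)^{1/3}<1$. Then $\delta:=(12\Lambda/L)^{1/3}$ is admissible in Section A.4, and $\omega=1-4\delta$. With $v_0=D/2$, Lemma A.4 gives
$$\liminf_{\varepsilon\to0}\varepsilon R^\star(\varepsilon)\ge\frac{(1-\delta)^3(1-4\delta)}{(1+\delta)^6(1+2\delta)^2}\cdot\frac{\zeta^2}{\mu^2}\ge(1-17\delta)\frac{\zeta^2}{\mu^2}.$$
This suffices, since $17\cdot12^{1/3}<40$.

The upper bound is the classical one for SGD. Take $p_k\equiv p^\star$ and $\alpha_k=1/(\mu(k+k_0))$ with $k_0=\lceil(L+\lambda)/\mu\rceil$. This schedule is stable. Identity (11) for $I$ gives
$$\mathbb E\|e^+\|^2\le(1-2\alpha\mu)\|e\|^2+\frac{\alpha^2}\pi\big(\zeta+(L+\lambda)\|e\|\big)^2.$$

We use the following lemma of Chung (1954). If $a_k\ge0$ and $a_{k+1}\le(1-b/k)a_k+b'/k^2$ for all large $k$, where $b>1$ and $b'>0$, then $\limsup_k ka_k\le b'/(b-1)$.

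For every $\sigma\in(0,1)$, the lemma applies to $a_k=\mathbb E\|e^k\|^2$ with $b=2-\sigma$ and $b'=(1+\sigma)\zeta^2/(\pi\mu^2)$. The recursion is uniform over $\mathcal P$. Since $R_k=\pi k$, letting $\sigma\to0$ finishes the proof. ∎

### A.8 Proof of Theorem 6.1

**Lower bound.** Let
$$\rho_0:=\max\Big\{4\sqrt\varepsilon,\ \frac{\zeta}{\sqrt{L\mu}}\Big\},\qquad X:=\frac{\zeta^2}{\mu^2\rho_0^2}=\min\Big\{\frac{\zeta^2}{16\mu^2\varepsilon},\ \frac L\mu\Big\}\ge625.$$
Use (5) with $M=L/3$ and $c=8\mu\rho_0/\zeta\le1$. Note that $v_0\ge\rho_0$. Put $w:=12\mu\rho_0^2/\zeta$, so that $w\ge c\rho_0+4\zeta/L$.

Fix $0<\rho\le\rho_0$ and let $b:=2\mu\rho/\zeta\le c/4$. Define
$$\Phi(u,v):=v+b\max\{-w,\min\{u,w\}\}.$$
We claim that a local step from a state with $v\le\rho$ does not decrease $\Phi$.

- Suppose $Mh\le\zeta/4$. Then $|u|\le c\rho_0+3\zeta/(4L)$, so $\mu|u|\le\zeta/4$. By (6), $\gamma\zeta/2\le u^+-u\le3\zeta/L$. Both $u$ and $u^+$ therefore lie in $[-w,w]$, and $\Phi$ grows by at least $\gamma(b\zeta/2-\mu\rho)=0$.
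- Suppose $Mh>\zeta/4$. Since $\mu|u|\le\mu h+\mu c\rho\le Mh+\zeta$, we have $u^+-u\ge-2\gamma Mh$. So $\Phi$ grows by at least $\gamma((c-2b)Mh-\mu\rho)\ge\gamma(b\zeta/2-\mu\rho)=0$.

A round leaves $v$ unchanged, so it decreases $\Phi$ by at most $2bw$.

Let $k_2$ be the first time with $v\le\rho/2$. Let $k_1$ be the earliest time such that $v\le\rho$ throughout $[k_1,k_2]$. Every step has $v^+\ge(1-2\mu/L)v$, so $v_{k_1}\ge3\rho/4$. If $r$ rounds occur between $k_1$ and $k_2$, then $\rho/4\le2bw(r+1)$. Hence
$$r\ge\frac X{192}-1\ge\frac X{384}.$$

All these rounds take place while $v\in(\rho/2,\rho]$. So the scales $\rho=\rho_0,\rho_0/2,\dots$ use different rounds. Reaching $v\le\sqrt\varepsilon$ therefore takes at least
$$\frac X{384}\Big\lfloor\log_2\frac{\rho_0}{\sqrt\varepsilon}\Big\rfloor$$
rounds. For either value of $\rho_0$, this is $\Omega(T(\varepsilon))$.

**Upper bound.** Consider a round that starts at $x$ and takes $K\le L/\mu$ local steps of size $1/L$, ending at $z$. With $t:=K/L$, it then averages with $\beta=t\lambda/(1+t\lambda)$. That is, $x^+=(I+t\lambda W)^{-1}z$.

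Put $a:=z-x^\star+tg^\star$. By (3), $x^+-x^\star=(I+t\lambda W)^{-1}a$, so $\|x^+-x^\star\|\le\|a\|$.

A gradient step $x'=x-g(x)/L$ does not increase $f$, and satisfies the standard inequality
$$\|x'-x^\star\|^2\le\|x-x^\star\|^2-\tfrac2L\big(f(x')-f(x^\star)\big).$$
Sum this over the $K$ steps, and use $f(z)-f(x^\star)\ge\langle g^\star,z-x^\star\rangle+\frac\mu2\|z-x^\star\|^2$. We get
$$\|a\|^2+t\mu\|z-x^\star\|^2\le\|x-x^\star\|^2+t^2\zeta^2.$$
Since $\|z-x^\star\|^2\ge\frac12\|a\|^2-t^2\zeta^2$ and $t\mu\le1$,
$$\big(1+\tfrac{t\mu}2\big)\|x^+-x^\star\|^2\le\|x-x^\star\|^2+2t^2\zeta^2.$$
The fixed point of this recursion is $4t\zeta^2/\mu$. So a stage of $\mathcal O(1/(t\mu))$ rounds reduces a squared error of at most $16t\zeta^2/\mu$ to at most $8t\zeta^2/\mu$.

The minimizer of $f$ lies within $\zeta/\mu$ of $x^\star$. Hence local steps alone, with no communication, reach squared error $4\zeta^2/\mu^2$. From there, run one stage for each power of two $K\le L/\mu$, in decreasing order.

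If $\varepsilon\ge8\zeta^2/(L\mu)$, stop after the first stage with $8t\zeta^2/\mu\le\varepsilon$. The stage lengths form a geometric series with sum $\mathcal O(\zeta^2/(\mu^2\varepsilon))=\mathcal O(T(\varepsilon))$.

Otherwise, complete all stages in $\mathcal O(L/\mu)$ rounds and continue with $K=1$, which is proximal GD. Then $a=e-\Delta/L$, so by (10) each round contracts the distance to $x^\star$ by the factor $1-\mu/L$. The total is again $\mathcal O(T(\varepsilon))$. ∎
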